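\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\wtd{\widetilde}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\ud{\underline{\delta}}
\def\HH{\mathrm{H}}
\def\TT{\mathrm{T}}
\def\FF{\mathrm{F}}
\def\UI{\mathrm{ui}}
\def\tr{\mathrm{tr}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sv}{sv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{On the Limits of Stewart's Perturbation Theorem for SVD\\ with Interlaced Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stewart's theorem for the SVD, and its variant by Li, Truhar, and Zhang, bound the rotation that restores the block diagonal form of a perturbed matrix. We ask how large the perturbation may be if the bound is to remain independent of the dimensions. Let the off-diagonal part of the perturbation be at most $\tau$ times the gap in the spectral norm, and at most $t$ times the gap in a given unitarily invariant norm. For every $\tau>1$ we construct $n\times n$ examples, with $t$ bounded, in which every choice of singular subspace has a tangent of order at least $\sqrt n$. For $\tau<1$, left and right singular subspaces with tangents bounded in terms of $\tau$ and $t$ always exist, in the Frobenius norm, the trace norm, and every unitarily invariant norm that is unbounded on identity matrices. For $\sqrt3/2<\tau<1$ no such bound is linear in $t$, and in the trace norm the worst case has the exact order $t\ln t$. The left and right subspaces can be paired into a block diagonalization if the smallest singular value of the leading block is large enough relative to the perturbation. The examples meet this side condition, and the Hermitian eigenvalue problem does not need it.
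\end{abstract}

\section{Introduction}\label{sec:intro}
Stewart \cite[Theorem~6.4]{stew:1973} showed that a slightly perturbed block diagonal matrix can be returned to block diagonal form by small unitary transformations on its two sides. Li, Truhar, and Zhang \cite{ltz:2024} carried the theorem over to all unitarily invariant norms, with the aim of keeping the dimensions out of both the hypothesis and the bound. This paper is about how far the hypothesis can be relaxed before the dimensions must come back.

After unitary changes of coordinates, the matrix and its perturbation are
$$
G=\begin{bmatrix}G_1&0\\0&G_2\end{bmatrix},\qquad
\wtd G=G+E=\begin{bmatrix}G_1+E_{11}&E_{12}\\E_{21}&G_2+E_{22}\end{bmatrix}
=:\begin{bmatrix}A&E_{12}\\E_{21}&B\end{bmatrix}\in\bbC^{m\times n},
$$
where $G_1$ is $r\times r$ and $1\le r<\min\{m,n\}$. As in \cite{ltz:2024}, $\sv(\cdot)$ is the multiset of singular values, and $\sv_{\rm ext}(G_2)$ is $\sv(G_2)$ with $|m-n|$ zeros appended. Put
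\begin{gather*}
\delta=\min_{\mu\in\sv(G_1),\,\nu\in\sv_{\rm ext}(G_2)}|\mu-\nu|,\qquad
\ud=\delta-\|E_{11}\|_2-\|E_{22}\|_2,\\
F=\begin{bmatrix}0&E_{12}\\E_{21}&0\end{bmatrix},\qquad \varepsilon=\|F\|_2 .
\end{gather*}
We assume $\ud>0$ throughout. The singular values of the two blocks may interlace in any way.

Let $\cG(\Gamma)$ be the graph of a matrix $\Gamma$, that is, the column space of $\left[\begin{smallmatrix}I\\ \Gamma\end{smallmatrix}\right]$. The singular values of $\Gamma$ are the tangents of the canonical angles between $\cG(\Gamma)$ and $\cG(0)$. We call $(\Gamma,\Omega)\in\bbC^{(m-r)\times r}\times\bbC^{(n-r)\times r}$ a {\em decoupling pair\/} if $\wtd G\,\cG(\Omega)\subseteq\cG(\Gamma)$ and $\wtd G^{\HH}\cG(\Gamma)\subseteq\cG(\Omega)$, or equivalently
\begin{equation}\label{eq:ric}
\Gamma A-B\Omega=E_{21}-\Gamma E_{12}\Omega,\qquad
\Omega A^{\HH}-B^{\HH}\Gamma=E_{12}^{\HH}-\Omega E_{21}^{\HH}\Gamma .
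\end{equation}
These are the pairs that block diagonalize $\wtd G$ in Stewart's sense. For such a pair, $\cG(\Gamma)$ is a left and $\cG(\Omega)$ a right {\em singular subspace}, by which we mean invariant subspaces of $\wtd G\wtd G^{\HH}$ and $\wtd G^{\HH}\wtd G$, respectively.

\begin{theorem}[{\cite[Theorem~3.1]{ltz:2024}}]\label{thm:ltz}
Let $c=\pi/2$, or $c=1$ for the Frobenius norm. If
\begin{equation}\label{eq:kappa}
\kappa_2:=c^2\varepsilon\,\|F\|_{\UI}/\ud^2<1/4,
\end{equation}
then there is a decoupling pair with $\|\diag(\Gamma,\Omega)\|_{\UI}\le 2c\,\|F\|_{\UI}/\ud$.
\end{theorem}

Condition \eqref{eq:kappa} multiplies two measures of $F$. We separate them and assume
\begin{equation}\label{eq:tau-t}
\varepsilon\le\tau\,\ud,\qquad \|F\|_{\UI}\le t\,\ud .
\end{equation}
For which $\tau$ is there a bound that depends only on $\tau$ and $t$, and how must it grow with $t$?

The closest earlier work concerns off-diagonal perturbations of self-adjoint operators, and applies here through the Jordan--Wielandt matrix. Kostrykin, Makarov, and Motovilov \cite{kmm:2007} showed that the two parts of the spectrum stay apart if $\tau<\sqrt3/2$ and can meet at $\tau=\sqrt3/2$. They conjectured that the corresponding spectral subspace is a graph throughout the former range. The best published result that we know is Seelmann's \cite{seel:2016}, for $\tau\le0.694$. Together with \cite[Theorem~1]{bamo:2026}, it gives a bound linear in $t$ for such $\tau$. Theorem~\ref{thm:ltz}, however, asks only for {\em some\/} solution of \eqref{eq:ric}, and a meeting of singular values does not preclude one. For off-diagonal perturbations of bounded rank, the published obstruction that we know occurs at $\tau=\sqrt2$ \cite{kmm:2005}.

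We prove the following.
\begin{enumerate}[1)]
\item If $\tau>1$, no dimension-free bound holds for large $t$ in any unitarily invariant norm, even with $r$ fixed (Theorem~\ref{thm:beyond}).
\item If $\tau>\sqrt3/2$, any dimension-free bound grows at least like $t\ln t$, and at least like $t^{3/2}$ in the Frobenius norm (Theorem~\ref{thm:superlinear}).
\item If $\tau<1$ and $\|I_N\|_{\UI}\to\infty$ as $N\to\infty$, there are left and right singular subspaces that obey a dimension-free bound. In the trace norm the bound is $O(t\ln t)$. They can be chosen to form a decoupling pair under the side condition
\begin{equation}\label{eq:side}
(1-\tau)^2\,\sigma_{\min}(A)\ge16\,\|F\|_{\FF}.
\end{equation}
With $\varepsilon$ in place of $\|F\|_{\FF}$ in \eqref{eq:side}, a decoupling pair still exists with a larger dimension-free bound (Theorem~\ref{thm:exist}).
\end{enumerate}
The examples for 1) and 2) satisfy \eqref{eq:side} whenever $\tau\ne1$. For the norms in 3), the threshold is therefore exactly $\tau=1$, which lies beyond the point where the gap can close. This holds without a side condition for singular subspaces taken one side at a time, and for the Hermitian eigenvalue problem. For decoupling pairs we prove it only under \eqref{eq:side} or its spectral norm variant.

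Section~\ref{sec:prelim} collects the tools. The two families of examples and the matching existence theorem are in Section~\ref{sec:main}. Section~\ref{sec:discuss} specializes them to particular norms and compares them with Theorem~\ref{thm:ltz}, and Section~\ref{sec:concl} lists what is left open.

\smallskip\noindent
{\bf Notation}.
We write $\sigma_j(X)$ for the $j$th largest singular value of $X$, and $s_j(X)$ for the $j$th smallest. The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\FF}$, and $\|\cdot\|_{\tr}$. A unitarily invariant norm $\|\cdot\|_{\UI}$ applies to matrices of all sizes, is unchanged by zero padding, and is normalized so that $\|X\|_2\le\|X\|_{\UI}\le\|X\|_{\tr}$. Finally, $[X,Y]=XY-YX$ for square matrices in Section~\ref{sec:examples}; elsewhere brackets denote block rows.

\section{Preliminaries}\label{sec:prelim}
We need four lemmas. The first is the $\sin\theta$ theorem of Bhatia, Davis, and McIntosh. The second is a nonlinear companion to it. It also bears on the problem posed in \cite{kmm:2003}, but it is only a tool here and we claim no priority for it. Lacking a published reference, we prove it by the comparison method that H\"ormander \cite{horm:1954} used for Bohr's inequality. The last two lemmas are an upper and a lower bound for selecting a square submatrix.

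\begin{lemma}[{\cite{bhdm:1983}, \cite[Chapter~VII]{bhat:1997}}]\label{lm:bdm}
Let $H$ and $\wtd H$ be Hermitian. Let $P$ and $Q$ be orthogonal projectors onto invariant subspaces of $H$ and $\wtd H$, respectively, whose associated sets of eigenvalues are at distance at least $d>0$. Then
$\|PQ\|_{\UI}\le\frac{\pi}{2d}\|P(\wtd H-H)Q\|_{\UI}$.
\end{lemma}

\begin{lemma}\label{lm:bohr}
In the setting of Lemma~\ref{lm:bdm}, if $v:=\|\wtd H-H\|_2<d$, then $\|PQ\|_2\le\sin\frac{\pi v}{2d}$.
\end{lemma}

\begin{proof}
Scale so that $d=1$. We may assume that all eigenvalues are rational. Indeed, multiply both matrices by $1+\xi$ and move each eigenvalue by at most $\xi/2$, keeping the eigenvectors. This preserves the separation and changes $v$ by $O(\xi)$.

Take unit vectors $p=Pp$ and $q=Qq$ with $p^{\HH}q=\|PQ\|_2$, and let
$$
g(s)=\operatorname{Re}\big(p^{\HH}e^{-\ii sH}e^{\ii s\wtd H}q\big).
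$$
This trigonometric polynomial has period $2\pi\ell$ for some integer $\ell\ge1$, and no frequency in $(-1,1)$. The unit vector $e^{-\ii sH}e^{\ii s\wtd H}q$ moves with speed at most $v$, and $\arccos g(s)$ is its distance from $p$ along the unit sphere. Hence $\alpha=\arcsin g$ is $v$-Lipschitz.

Suppose that $\alpha(0)>\pi v/2$, and choose $u$ with $v<u<2\alpha(0)/\pi\le1$. Let $\beta$ be the $2\pi$-periodic function equal to $u(\pi/2-|s|)$ on $[-\pi,\pi]$. Since $\beta(s+\pi)=-\beta(s)$, the function $\sin\beta$ has only odd integer frequencies. Thus $f=g-\sin\beta$ is orthogonal, over a period of length $2\pi\ell$, to $e^{\ii js/\ell}$ for all $|j|<\ell$.

Now $f$ has the sign of $\alpha-\beta$. Because $u>v$, this difference is strictly monotone on each interval $[j\pi,(j+1)\pi]$, and it is positive on $[-\pi,\pi]$. So $f$ has at most $2\ell-2$ zeros in a period. Let $z_1,\dots,z_{2h}$, where $h<\ell$, be those at which it changes sign. The product $\prod_i\sin\frac{s-z_i}{2\ell}$ is a combination of the $e^{\ii js/\ell}$ with $|j|\le h$, and it changes sign exactly where $f$ does. It cannot be orthogonal to $f$, a contradiction.
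\end{proof}

For an $N\times k$ matrix $U$ and a $k$-element set $S\subseteq\{1,\dots,N\}$, let $U_S$ consist of the rows of $U$ indexed by $S$. The next lemma adapts volume sampling \cite{drvw:2006,avbo:2013} to two matrices at once.

\begin{lemma}\label{lm:select}
Let $U,V\in\bbC^{N\times k}$ have orthonormal columns, and suppose $\zeta:=|\det(U^{\HH}V)|>0$. There is an $S$ such that $U_S$ and $V_S$ are nonsingular and
$$
\max\{\sigma_j(U_S^{-1}),\,\sigma_j(V_S^{-1})\}\le e\Big(1+\frac2\zeta\Big)\frac Nj\qquad\mbox{for $1\le j\le k$}.
$$
\end{lemma}

\begin{proof}
Let $w_S=|\det U_S\det V_S|$. By the Cauchy--Binet formula, $\sum_Sw_S\ge\zeta$ and $\sum_S|\det V_S|^2=1$.

Let $a_j(S)$ be the sum of the principal minors of order $k-j$ of $U_SU_S^{\HH}$. It is an elementary symmetric function of the squared singular values of $U_S$, so for nonsingular $U_S$,
$$
|\det U_S|\,\sigma_j(U_S^{-1})^j\le\sigma_1(U_S)\cdots\sigma_{k-j}(U_S)\le a_j(S)^{1/2}.
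$$
The principal minors of order $k-j$ of the projector $UU^{\HH}$ sum to $\binom kj$, and each occurs in $\binom{N-k+j}{j}$ of the $a_j(S)$. Hence $\sum_Sa_j(S)\le\binom Nj^2$. The Cauchy--Schwarz inequality gives
$$
\sum_{S:\,w_S>0}w_S\,\sigma_j(U_S^{-1})^j\le\binom Nj\le\Big(\frac{eN}j\Big)^j,
$$
and the same holds for $V$. Put $\mu=e(1+2/\zeta)N$ and
$$
f(S)=\sum_{j=1}^k(j/\mu)^j\big[\sigma_j(U_S^{-1})^j+\sigma_j(V_S^{-1})^j\big].
$$
Then $\sum_{w_S>0}w_Sf(S)\le2\sum_{j\ge1}(1+2/\zeta)^{-j}=\zeta\le\sum_Sw_S$. So some $S$ has $w_S>0$ and $f(S)\le1$, and every term of that $f(S)$ is at most $1$.
\end{proof}

\begin{lemma}\label{lm:frame}
There is an absolute constant $C\ge1$ with the following property. For every $k\ge1$ there is an $O\in\bbR^{2k\times k}$ with orthonormal columns such that
$$
s_j(O_S)\le C\,\frac{j+\sqrt k}{k}\qquad\mbox{for all $k$-element sets $S$ and $1\le j\le k$}.
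$$
\end{lemma}

\begin{proof}
Let $Z\in\bbR^{2k\times k}$ have independent standard normal entries. By Szarek's theorem \cite[Theorem~1.2]{szar:1991}, there are absolute constants $c_1,c_2,c_3>0$ such that each square Gaussian matrix $Z_S$ satisfies
$$
\Pr\big\{s_j(Z_S)>c_1j/\sqrt k\big\}\le c_2e^{-c_3j^2}\qquad\mbox{for $1\le j\le k/2$}.
$$
Also $\Pr\{\sigma_{\min}(Z)\le\sqrt{2k}-\sqrt k-x\}\le e^{-x^2/2}$ for $x>0$ \cite[Theorem~II.13]{dasz:2001}.

Let $j_0=\lceil(2k/c_3)^{1/2}\rceil$. The first events, over all $S$ and $j_0\le j\le k/2$, have total probability at most $c_2k4^ke^{-2k}$, which tends to $0$. For large $k$ we can therefore fix a $Z$ that avoids all of them and has $\sigma_{\min}(Z)\ge\sqrt k/3$. Then $O=Z(Z^{\TT}Z)^{-1/2}$ satisfies $s_j(O_S)\le3c_1j/k$ for $j_0\le j\le k/2$. For $j<j_0$ use $s_j\le s_{j_0}$. For $j>k/2$, and for the finitely many small $k$, use $s_j(O_S)\le1$.
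\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Lower bounds}\label{sec:examples}
Call $(G,\wtd G)$ a {\em symmetric example\/} if both matrices are real symmetric positive definite and $E_{11}=0$, $E_{22}=0$, so that $\ud=\delta$. Its left and right singular subspaces are the invariant subspaces of $\wtd G$. A lower bound that holds for all of them applies to both members of every decoupling pair. The first lemma lets us prescribe the eigenvectors.

\begin{lemma}\label{lm:realize}
Let $L=[L_{ij}]_{i,j=1}^2$ be real symmetric, with $L_{11}$ of order $r$, and let $d$ be the distance between the spectra of $L_{11}$ and $L_{22}$. Suppose $\|L_{21}\|_2<\tau d$ and $\rank L_{21}\le\rho$, where $\rho\ge1$. Let $w_1,\dots,w_n$ be a real orthonormal eigenbasis of $L$, and let $M>0$. Then there is a symmetric example such that
$$
\|F\|_{\UI}\le\tau\delta\,\|I_{2\rho}\|_{\UI}\ \ \mbox{in every unitarily invariant norm},\qquad
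\sigma_{\min}(A)\ge M\|F\|_{\FF},
$$
and each of its $r$-dimensional singular subspaces is spanned by $r$ of the $w_i$. In particular, $\varepsilon\le\tau\delta$.
\end{lemma}

\begin{proof}
Let $\wtd G=L+\sum_i\xi_iw_iw_i^{\TT}+sI$, and let $G$ be its block diagonal part. Choose the $\xi_i$ so that $\wtd G$ has simple eigenvalues and $\xi=\sum_i|\xi_i|$ satisfies $\|L_{21}\|_2+\xi\le\tau(d-2\xi)$. For large $s$, both matrices are positive definite and $\sigma_{\min}(A)\ge M\|F\|_{\FF}$. Moreover $\delta\ge d-2\xi$ and $\|F\|_{\UI}\le\|L_{21}\|_2\|I_{2\rho}\|_{\UI}+\xi$. The last claim holds because the eigenvalues are simple.
\end{proof}

Both constructions use the following device. To {\em spread\/} a unit eigenvector $z$ of $L$ over $\ell$ vectors, append $\ell-1$ uncoupled coordinates that carry the eigenvalue of $z$. Then choose an orthonormal basis of the span of $z$ and these coordinates, all of whose members have inner product $\ell^{-1/2}$ with $z$. This is a finite version of the absorption of an eigenvalue by continuous spectrum in \cite[Section~4]{kmm:2003}.

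In the first construction the two spectra are close to the even and the odd integers. This is the configuration with which McEachin \cite{mcea:1993} showed that $\pi/2$ is sharp in Lemma~\ref{lm:bdm}.

\begin{theorem}\label{thm:beyond}
For every $\tau>1$ there is an $r$ with the following property. For all $\ell\ge1$ and $M>0$ there is a symmetric example of order $n=r(\ell+1)$ with
$$
\varepsilon\le\tau\delta,\qquad\|F\|_{\tr}\le2r\tau\delta,\qquad\sigma_{\min}(A)\ge M\|F\|_{\FF},
$$
in which every singular subspace $\cG(\Gamma)$ satisfies
$$
1+\|\Gamma\|_2^2\ge\frac{n-r}{r^2}.
$$
\end{theorem}

\begin{proof}
Let $h(s)=\sum_jh_je^{\ii js}$ be a Fej\'er mean of the $2\pi$-periodic function equal to $\pi/2-|s|$ on $[-\pi,\pi]$, of order so high that $h(0)>\pi/(2\tau)$. Then $h_j=h_{-j}$ is real, $h_j=0$ for even $j$, and $|h'|\le1$. The banded Toeplitz operators
$$
T=[h_{i-j}],\qquad T'=[(i-j)h_{i-j}]
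$$
on the square summable sequences indexed by $\mathbb Z$ commute, and they satisfy $\|T\|_2\ge h(0)$ and $\|T'\|_2\le1$. Define the diagonal operators
$$
\Lambda=\diag(i),\qquad J=\diag\big((-1)^i\big),\qquad D=\diag\big(\max\{1-|i|/r,0\}\big),
$$
and put $K=JDTD$ and $K'=[\Lambda,K]=JDT'D$. Both are supported on the indices $-r<i\le r$. We restrict to these $2r$ indices, with the even ones forming the first block and the odd ones the second. Since $J$ anticommutes with $T$ and $T'$, the matrix $K$ is skew-symmetric, and $K$ and $K'$ have zero diagonal blocks. Also $\|K'\|_2\le1$.

Let $r\to\infty$ with $h$ fixed. The commutators $[D,T]$ and $[D,T']$ have fixed bandwidth and entries $O(1/r)$. Hence, in the spectral norm,
$$
[K,K']=-[DTD,\,DT'D]=-D^4[T,T']+O(1/r)=O(1/r).
$$
Since $D\to I$ strongly, $\liminf\|K\|_2\ge h(0)$. Thus $\lambda:=\pi/(2\|K\|_2)$ satisfies $\limsup\lambda<\tau$. Define
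$$
L:=e^{-\lambda K}\Lambda e^{\lambda K}=\Lambda+\int_0^\lambda e^{-sK}K'e^{sK}\,ds=\Lambda+\lambda K'+O(1/r).
$$
The eigenvalues of $L_{11}$ and $L_{22}$ are within $O(1/r)$ of even and odd integers, respectively, and $\|L_{21}\|_2\le\lambda+O(1/r)$. Fix $r$ so large that $\|L_{21}\|_2<\tau d$, where $d$ is the distance from the spectrum of $L_{11}$ to the union of the spectrum of $L_{22}$ and the odd integers.

Write $\lambda K=\left[\begin{smallmatrix}0&-Z^{\TT}\\Z&0\end{smallmatrix}\right]$. As $\|Z\|_2=\pi/2$, there are unit vectors $p,q$ with $Zp=\frac\pi2q$ and $Z^{\TT}q=\frac\pi2p$. Then $e^{\lambda K}$ maps $\psi=\left[\begin{smallmatrix}p\\0\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}0\\q\end{smallmatrix}\right]$. The eigenvector of $L$ for the eigenvalue $i$ is the $i$th column of $e^{-\lambda K}$. So $\psi$, which lies in the first block, is orthogonal to all eigenvectors of $L$ with even eigenvalues.

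Spread each of the $r$ eigenvectors with odd eigenvalues over $\ell$ vectors, placing the new coordinates in the second block. The enlarged matrix has order $r(\ell+1)$, its diagonal blocks have spectra at distance at least $d$, and it has an orthonormal eigenbasis with $|w_i^{\TT}\psi|^2\le1/\ell$ for every $i$. Apply Lemma~\ref{lm:realize} with $\rho=r$. If $\cG(\Gamma)$ is a singular subspace, the projection of $\psi$ onto it has squared length at most $r/\ell$. That squared length is $p^{\TT}(I+\Gamma^{\HH}\Gamma)^{-1}p\ge(1+\|\Gamma\|_2^2)^{-1}$, and $\ell/r=(n-r)/r^2$.
\end{proof}

The second construction starts from the $4\times4$ matrix of \cite[Example~1.5]{kmm:2007}, in which two eigenvalues meet. That matrix has well conditioned decoupling pairs, and the task is to remove all of them.

\begin{theorem}\label{thm:superlinear}
There is an absolute constant $c_0>0$ with the following property. For all $\tau>\sqrt3/2$, $k\ge1$, and $M>0$, there is a symmetric example with $\varepsilon\le\tau\delta$ and $\sigma_{\min}(A)\ge M\|F\|_{\FF}$ such that, in every unitarily invariant norm, $\|F\|_{\UI}\le4\tau\delta\,\|I_k\|_{\UI}$ and every singular subspace $\cG(\Gamma)$ satisfies
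\begin{equation}\label{eq:lower}
\|\Gamma\|_{\UI}\ge c_0\left\|\diag\Big(\frac k{j+\sqrt k}\Big)_{j=1}^k\right\|_{\UI}\ge\frac{c_0}2\,(\ln k)\,\|I_k\|_{\UI}.
\end{equation}
\end{theorem}

\begin{proof}
Let $b=\sqrt3/2$. Take the direct sum of $k$ copies of each of
$$
L_-=\begin{bmatrix}-3/2&b\\b&-1/2\end{bmatrix},\qquad
L_+=\begin{bmatrix}1/2&b\\b&3/2\end{bmatrix},
$$
with the first coordinate of each copy in the first block and the other in the second. Both matrices have the eigenvectors $(b,-1/2)^{\TT}$ and $(1/2,b)^{\TT}$. The corresponding eigenvalues are $-2,0$ for $L_-$ and $0,2$ for $L_+$.

Let $\ell=k^4$. Spread each of the $k$ eigenvectors for $-2$ over $\ell$ vectors, with the new coordinates in the first block. Do the same for the eigenvalue $2$, with the new coordinates in the second block. The diagonal blocks of the resulting matrix $L$ have spectra in $\{-2,-3/2,1/2\}$ and $\{-1/2,3/2,2\}$, so $d=1$. Also $r=k\ell+k$, $\|L_{21}\|_2=b$, and $\rank L_{21}=2k$.

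It remains to choose a basis of the null space. Let $z_1,\dots,z_k$ be the null vectors of the copies of $L_+$, and $z_{k+1},\dots,z_{2k}$ those of the copies of $L_-$. Complete the matrix $O$ of Lemma~\ref{lm:frame} to an orthogonal matrix $[o_{ij}]$ with $O$ as its first $k$ columns, and take $w_i=\sum_jo_{ij}z_j$ for $1\le i\le2k$. Apply Lemma~\ref{lm:realize} with $\rho=2k$, noting that $\|I_{4k}\|_{\UI}\le4\|I_k\|_{\UI}$. Let $\cG(\Gamma)$ be a singular subspace. Each basis vector lies either in it or in its orthogonal complement, which is the column space of $\left[\begin{smallmatrix}-\Gamma^{\HH}\\I\end{smallmatrix}\right]$.

A basis vector for the eigenvalue $2$ has first block of length $1/(2\sqrt\ell)$, and one for $-2$ has second block of that length. If $\cG(\Gamma)$ contains one of the former or omits one of the latter, then $1+\|\Gamma\|_2^2\ge4\ell$. In that case $\|\Gamma\|_{\UI}\ge k^2$, which gives the first inequality in \eqref{eq:lower} for any $c_0\le1$.

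Otherwise $\cG(\Gamma)$ is spanned by the $k\ell$ basis vectors for $-2$ and by $k$ null vectors $w_i$, $i\in S$. Let $W\in\bbR^{r\times r}$ be the first block row of the matrix of these vectors. Then $s_j(W)=(1+\sigma_j(\Gamma)^2)^{-1/2}$. The $k$ rows of $W$ that belong to the copies of $L_+$ form the matrix $[0,\ b\,O_S^{\TT}]$. Cauchy's interlacing theorem, applied to $WW^{\TT}$, gives $s_j(W)\le b\,s_j(O_S)$ for $j\le k$. Since $s_j(O_S)\le1$,
$$
\sigma_j(\Gamma)^2\ge\frac4{3s_j(O_S)^2}-1\ge\frac1{3s_j(O_S)^2}.
$$
Lemma~\ref{lm:frame} now yields the first inequality with $c_0=1/(\sqrt3\,C)$.

For the second, average the diagonal matrix over the cyclic shifts of its entries, which does not increase its norm. The result is $I_k$ times
$$
\sum_{j=1}^k\frac1{j+\sqrt k}\ge\ln\frac{k+1+\sqrt k}{1+\sqrt k}\ge\frac12\ln k.\qedhere
$$
\end{proof}

\subsection{A matching upper bound}
When $\tau>\sqrt3/2$, the position of a singular value of $\wtd G$ no longer tells us to which block it should be assigned. We assign those that remain close to $\sv(A)$ or $\sv_{\rm ext}(B)$ in the obvious way. The others are few, and Lemma~\ref{lm:select} decides for them.

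\begin{theorem}\label{thm:exist}
Suppose $\varepsilon\le\tau\ud$ with $0<\tau<1$, and put $\eta=(1-\tau)/2$. Let $N$ be the number of singular values of $\wtd G$ at distance more than $\eta\ud$ from $\sv(A)\cup\sv_{\rm ext}(B)$. Then, in every unitarily invariant norm,
\begin{equation}\label{eq:count}
\eta\,\|I_N\|_{\UI}\le\|F\|_{\UI}/\ud,
\end{equation}
and the following statements hold.
\begin{enumerate}[{\rm (a)}]
\item There are a left singular subspace $\cG(\Gamma)$ and a right singular subspace $\cG(\Omega)$ of $\wtd G$ such that, in every unitarily invariant norm,
\begin{equation}\label{eq:upper}
\max\{\|\Gamma\|_{\UI},\|\Omega\|_{\UI}\}\le\frac\pi\eta\,\frac{\|F\|_{\UI}}{\ud}
+\frac{9N}{\eta^2}\left\|\diag\Big(1,\frac12,\dots,\frac1N\Big)\right\|_{\UI}.
\end{equation}
The last term is absent if $N=0$.
\item If \eqref{eq:side} holds, then $(\Gamma,\Omega)$ in {\rm (a)} can be taken to be a decoupling pair.
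\item If only $(1-\tau)^2\sigma_{\min}(A)\ge16\varepsilon$, there is a decoupling pair that satisfies \eqref{eq:upper} with its last term multiplied by $2^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $F\ne0$ and $\ud=1$. By Mirsky's theorem \cite[p.~204]{stsu:1990}, $\sv(A)$ and $\sv_{\rm ext}(B)$ are at distance at least $1$. Unitary changes of the first $r$ coordinates on the two sides make $A$ diagonal and nonnegative. If $m\ne n$, we pad $\wtd G$ with zero rows or columns to make it square, which turns $\sv_{\rm ext}(B)$ into $\sv(B)$. In that case all singular vectors selected below belong to nonzero singular values, so they vanish on the added coordinates. Hence we may assume $m=n$. Matrices with no rows or no columns are allowed.

Let $\wtd G=X\Sigma Y^{\HH}$ be an SVD. Let $\cI_1$ and $\cI_2$ index the singular values within $\eta$ of $\sv(A)$ and of $\sv(B)$, respectively, and let $\cI_0$ index the remaining $N$. These sets are disjoint because $\eta<1/2$. Mirsky's theorem, applied to $\wtd G$ and $\diag(A,B)$, gives \eqref{eq:count}. Partition
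$$
X=\begin{bmatrix}X_1\\X_2\end{bmatrix}=\begin{bmatrix}X_{11}&X_{10}&X_{12}\\X_{21}&X_{20}&X_{22}\end{bmatrix},
$$
where $X_1$ has $r$ rows and the block columns correspond to $\cI_1,\cI_0,\cI_2$. Partition $Y$ in the same way.

\smallskip\noindent{\em Step 1: the singular values that stay close.}
Let $H$ and $\wtd H$ be the Jordan--Wielandt matrices $\left[\begin{smallmatrix}0&Z\\Z^{\HH}&0\end{smallmatrix}\right]$ of $Z=\diag(A,B)$ and $Z=\wtd G$. Let $P$ be the spectral projector of $H$ for $\pm\sv(B)$, and $Q$ that of $\wtd H$ for the singular values indexed by $\cI_1$ and their negatives. These two sets are at distance at least $1-\eta$. The nonzero singular values of $PQ$ are those of $X_{21}$ and $Y_{21}$ together, and those of $P(\wtd H-H)$ are those of $F$. Since $1-\eta>1/2$, Lemma~\ref{lm:bdm} gives
\begin{equation}\label{eq:lin}
\max\{\|X_{21}\|_{\UI},\|Y_{21}\|_{\UI}\}\le\pi\|F\|_{\UI}.
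\end{equation}
Next, $\tau<1-\eta$ and
$$
\cos\frac{\pi\tau}{2(1-\eta)}=\sin\frac{\pi\eta}{2(1-\eta)}\ge\eta .
$$
Lemma~\ref{lm:bohr}, applied to $P,Q$ and then to the analogous projectors for $\sv(A)$ and $\cI_2$, therefore gives
\begin{equation}\label{eq:strict}
\max\{\|X_{21}\|_2,\|Y_{21}\|_2,\|X_{12}\|_2,\|Y_{12}\|_2\}\le\sqrt{1-\eta^2}.
\end{equation}
In particular, $X_{11}$, $Y_{11}$, and $Y_{22}$ have full column rank, and their pseudoinverses have spectral norm at most $1/\eta$.

\smallskip\noindent{\em Step 2: reduction to the remaining $N$ indices.}
The null space of $X_{11}^{\HH}$ has dimension $k:=r-|\cI_1|$. For $z$ in it, \eqref{eq:strict} gives
$$
\|X_{10}^{\HH}z\|_2^2=\|z\|_2^2-\|X_{12}^{\HH}z\|_2^2\ge\eta^2\|z\|_2^2 .
$$
Hence there is an $R_X\in\bbC^{r\times k}$ with $X_{11}^{\HH}R_X=0$ and $\|R_X\|_2\le1/\eta$ such that $U:=X_{10}^{\HH}R_X\in\bbC^{N\times k}$ has orthonormal columns. Define $R_Y$ and $V:=Y_{10}^{\HH}R_Y$ in the same way.

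Let $S\subseteq\cI_0$ have $k$ elements, with $U_S$ nonsingular. Write $X_{1S}$ and $X_{2S}$ for the corresponding columns of $X_1$ and $X_2$, and put
$$
\Gamma_1=X_{21}X_{11}^{\dagger},\qquad
\Gamma=\Gamma_1+(X_{2S}-\Gamma_1X_{1S})\,U_S^{-\HH}R_X^{\HH}.
$$
Since $R_X^{\HH}X_{11}=0$ and $R_X^{\HH}X_{1S}=U_S^{\HH}$, we have $\Gamma X_{11}=X_{21}$ and $\Gamma X_{1S}=X_{2S}$. So $\cG(\Gamma)$ is spanned by the $r$ left singular vectors indexed by $\cI_1\cup S$. By \eqref{eq:strict},
$$
\|X_{2S}-\Gamma_1X_{1S}\|_2\le\sqrt{1+\|\Gamma_1\|_2^2}\le1/\eta .
$$
With \eqref{eq:lin}, this yields
\begin{equation}\label{eq:gamma}
\|\Gamma\|_{\UI}\le\frac\pi\eta\,\|F\|_{\UI}+\frac1{\eta^2}\,\|U_S^{-1}\|_{\UI}.
\end{equation}
The same construction with $Y$ and $V$ produces $\Omega$. Applying Lemma~\ref{lm:select} to $(U,U)$ and to $(V,V)$, for which $\zeta=1$ and $3e<9$, proves (a).

\smallskip\noindent{\em Step 3: pairing.}
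If the same $S$ is used on both sides, then $(\Gamma,\Omega)$ is a decoupling pair. So we need a lower bound on $\zeta=|\det(U^{\HH}V)|$.

The null space of $Y_{22}^{\HH}$ has dimension $n-r-|\cI_2|=N-k$. As in Step~2, there is an $R_\perp$ with $Y_{22}^{\HH}R_\perp=0$ and $\|R_\perp\|_2\le1/\eta$ such that $V_\perp:=Y_{20}^{\HH}R_\perp$ has $N-k$ orthonormal columns. The relations $R_X^{\HH}X_{11}=0$, $R_Y^{\HH}Y_{11}=0$, and $Y_{22}^{\HH}R_\perp=0$ show that
$$
V^{\HH}V_\perp=R_Y^{\HH}Y_1Y_2^{\HH}R_\perp=0,\qquad
U^{\HH}V_\perp=R_X^{\HH}X_1Y_2^{\HH}R_\perp=R_X^{\HH}\Delta Y_2^{\HH}R_\perp,
$$
where $\Delta=X_1-Y_1$. Thus $[V,V_\perp]$ is unitary.

We bound $\Delta$ as in the perturbation theory of the polar factor \cite{li:1995}. The first block rows of $\wtd GY=X\Sigma$ and $\wtd G^{\HH}X=Y\Sigma$ combine to
$$
A\Delta+\Delta\Sigma=E_{12}Y_2-E_{21}^{\HH}X_2 .
$$
Under either side condition $\sigma_{\min}(A)>0$, so
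$\Delta=\int_0^\infty e^{-sA}(E_{12}Y_2-E_{21}^{\HH}X_2)e^{-s\Sigma}\,ds$. Consequently
$$
\|U^{\HH}V_\perp\|_{\UI}\le\frac{\|\Delta\|_{\UI}}{\eta^2}\le\frac{2\|F\|_{\UI}}{\eta^2\sigma_{\min}(A)}=\frac{8\|F\|_{\UI}}{(1-\tau)^2\sigma_{\min}(A)} .
$$
Also $\zeta^2=\prod_j\big(1-\sigma_j(U^{\HH}V_\perp)^2\big)$. Under \eqref{eq:side} we get $\|U^{\HH}V_\perp\|_{\FF}\le1/2$, so $\zeta^2\ge3/4$ and $e(1+2/\zeta)<9$. Under the hypothesis of (c) we get $\|U^{\HH}V_\perp\|_2\le1/2$, so $\zeta\ge2^{-N}$ and $e(1+2/\zeta)<9\cdot2^N$. Lemma~\ref{lm:select} for $(U,V)$ and \eqref{eq:gamma} now prove (b) and (c).
\end{proof}

\section{Discussions}\label{sec:discuss}
We first make Theorem~\ref{thm:exist} explicit. Under \eqref{eq:tau-t}, inequality \eqref{eq:count} gives $N\le t^2/\eta^2$ for the Frobenius norm and $N\le t/\eta$ for the trace norm. In parts (a) and (b), therefore,
\begin{align}
\max\{\|\Gamma\|_{\FF},\|\Omega\|_{\FF}\}&\le\frac{\pi t}\eta+\frac{12\,t^2}{\eta^4}
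&&\mbox{if $\|F\|_{\FF}\le t\ud$},\label{eq:F}\\
\max\{\|\Gamma\|_{\tr},\|\Omega\|_{\tr}\}&\le\frac{\pi t}\eta+\frac{9\,t}{\eta^3}\Big[1+\ln\Big(1+\frac t\eta\Big)\Big]
&&\mbox{if $\|F\|_{\tr}\le t\ud$}.\label{eq:tr}
\end{align}

To compare with the examples, fix a norm and $\tau\ne1$, and define the best dimension-free bound
$$
\Phi_{\UI}(\tau,t)=\sup\,\inf\,\max\{\|\Gamma\|_{\UI},\|\Omega\|_{\UI}\}.
$$
The infimum is over all decoupling pairs. The supremum is over all $m,n,r,G,E$ that satisfy \eqref{eq:tau-t} and \eqref{eq:side}.

\begin{corollary}\label{cor:phase}
\begin{enumerate}[{\rm (i)}]
\item If $\tau>1$, then $\Phi_{\UI}(\tau,t)=\infty$ for all large $t$, in every unitarily invariant norm.
\item If $0<\tau<1$ and $\|I_N\|_{\UI}\to\infty$, then $\Phi_{\UI}(\tau,t)<\infty$ for all $t$.
\item If $\sqrt3/2<\tau<1$, there are an absolute constant $c'>0$ and a constant $C_\tau$ such that, for all large $t$,
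\begin{gather*}
\Phi_{\UI}(\tau,t)\ge c'\,t\ln t\quad\mbox{in every unitarily invariant norm},\\
\Phi_{\tr}(\tau,t)\le C_\tau\,t\ln t,\qquad
c'\,t^{3/2}\le\Phi_{\FF}(\tau,t)\le C_\tau\,t^2 .
\end{gather*}
\end{enumerate}
The same statements hold if \eqref{eq:side} is dropped and the infimum is taken over all left singular subspaces $\cG(\Gamma)$ and all right singular subspaces $\cG(\Omega)$.
\end{corollary}

\begin{proof}
Use the examples with $M=16/(1-\tau)^2$. Item (i) follows from Theorem~\ref{thm:beyond} as $\ell\to\infty$. In item (ii), \eqref{eq:count} bounds $N$, and then \eqref{eq:upper} applies. The upper bounds in item (iii) are \eqref{eq:F} and \eqref{eq:tr}.

For the lower bounds, let $t\ge4$. If $4\|I_k\|_{\UI}\le t$ for every $k$, then Theorem~\ref{thm:superlinear} gives $\Phi_{\UI}(\tau,t)=\infty$. Otherwise take the largest $k$ for which this inequality holds. Then $k\ge\|I_k\|_{\UI}\ge t/8$, and \eqref{eq:lower} gives $\Phi_{\UI}(\tau,t)\ge(c_0t/16)\ln(t/8)$. For the Frobenius norm, $k\ge t^2/64$, and the first $\lfloor\sqrt k\rfloor$ diagonal entries in \eqref{eq:lower} are each at least $\sqrt k/2$. This gives a lower bound of order $k^{3/4}$, hence of order $t^{3/2}$.
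\end{proof}

Inside the range \eqref{eq:kappa}, Theorem~\ref{thm:ltz} has the better constants and needs no side condition. Corollary~\ref{cor:phase} describes what lies outside that range. For the norms in item (ii), and under \eqref{eq:side}, $\kappa_2$ may be arbitrarily large as long as $\varepsilon/\ud$ stays away from $1$ from below. On the other hand, a bound of the form $\mathrm{const}\cdot\|F\|_{\UI}/\ud$ cannot be extended to any $\tau>\sqrt3/2$, whatever the norm and whichever solution of \eqref{eq:ric} is chosen. In that range the two new diagonal blocks also need not have separated singular values.

The case of small $r$ and large $m,n$ is a motivation in \cite{ltz:2024}. Since $\rank F\le2r$, inequality \eqref{eq:count} for the trace norm gives $N\le2r/\eta$. Parts (a) and (b) of Theorem~\ref{thm:exist} then give
$$
\max\{\|\Gamma\|_2,\|\Omega\|_2\}\le\frac\pi\eta+\frac{18\,r}{\eta^3}\qquad\mbox{for $\tau<1$},
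$$
which does not involve $m$ or $n$. By Theorem~\ref{thm:beyond}, for each $\tau>1$ such a bound fails at some fixed $r$.

Finally, the side condition disappears in the Hermitian eigenvalue problem.

\begin{corollary}\label{cor:herm}
Let $G$ and $E$ be Hermitian, and define $\delta$ and $\ud$ using the eigenvalues of $G_1$ and $G_2$. If $\varepsilon\le\tau\ud$ with $0<\tau<1$, then the Riccati equation
$$
\Gamma A-B\Gamma=E_{21}-\Gamma E_{12}\Gamma
$$
has a solution that satisfies \eqref{eq:upper} with $\Omega=\Gamma$, for an integer $N$ that satisfies \eqref{eq:count}. All statements of Corollary~\ref{cor:phase} hold for this equation without \eqref{eq:side}.
\end{corollary}

\begin{proof}
The solutions are the $\Gamma$ for which $\cG(\Gamma)$ is invariant under $\wtd G$. Adding a large multiple of $I$ to $G$ leaves them unchanged and makes $G$ and $\wtd G$ positive definite. Singular subspaces are then invariant subspaces, and Theorem~\ref{thm:exist}(a) applies. The lower bounds carry over because the examples are symmetric.
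\end{proof}

\section{Concluding Remarks}\label{sec:concl}
In the Frobenius and trace norms, a dimension-free version of Stewart's theorem holds for $\tau<1$ under the side condition \eqref{eq:side}, and it fails for every $\tau>1$. Above $\sqrt3/2$ the bound cannot be linear in the perturbation, and its exact order in the trace norm is $t\ln t$ for $\sqrt3/2<\tau<1$.

Several points are not settled here. We do not know whether a side condition is really needed to pair the left and right subspaces. Without one, the threshold for decoupling pairs is at most $1$, but we have not shown that it equals $1$. We have not treated the endpoint $\tau=1$, nor the linearity of the bound for $0.694<\tau\le\sqrt3/2$. In the Frobenius norm the exponent of $t$ is only located between $3/2$ and $2$. That gap comes from the range $j<\sqrt k$, where Lemmas~\ref{lm:select} and~\ref{lm:frame} do not match, and it is a submatrix selection problem of the kind raised in \cite{gtz:1997}.

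\end{document}
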